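# Efficient and Rate-$n$ Estimation of Composite Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment decisions often trade one outcome against another, and the terms of the trade differ between patients. Luckett, Laber and Kosorok showed that a patient-specific composite outcome can be learned from the imperfect decisions of clinicians. Their pseudo-likelihood estimator converges at rate $\sqrt n$ to a nonstandard limit. We improve this theorem by letting the observed decisions correct the fitted outcome models. The resulting estimator of the utility is asymptotically normal, and the earlier limit equals the new one plus independent noise. In smooth parametric models, the regret of the estimated treatment rule falls from order $n^{-1}$ to order $n^{-2}$. With logistic utility weights and linear outcome models, the coefficients describing preference heterogeneity are estimated at rate $n$ instead of $\sqrt n$. We give limit laws and asymptotically exact confidence intervals at both rates, together with matching local asymptotic minimax bounds.

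## 1. Introduction

An individualized treatment rule selects a treatment from a patient's characteristics, usually so as to maximize the mean of one outcome (Murphy, 2003; Qian and Murphy, 2011). Many decisions involve two outcomes, such as relief of symptoms and side effects, whose relative importance varies across patients. The weights can be elicited from patients (Butler et al., 2018; Zitovsky et al., 2023). They can also be inferred from behavior, as in inverse reinforcement learning (Ng and Russell, 2000).

Luckett, Laber and Kosorok (2017), henceforth LLK, developed the second approach; the journal version is Luckett et al. (2021). In their model a clinician chooses the utility-maximizing treatment with a probability that depends on covariates. They fit the outcome regressions and then maximize the likelihood of the decisions with those fits held fixed. Their main theorem gives rate $\sqrt n$ and a limit defined by a random $L^1$ minimization. Wang and Wang (2024) obtain $\sqrt n$ results for a different, smooth model of clinician behavior. We know of no improvement of LLK's theorem in its own model.

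In that model the probability of treatment jumps at the boundary between the two treatment regions. The decisions therefore locate the boundary much more accurately than the outcome regressions do, and fixing the regressions discards this information. We allow them to move, subject to a penalty. Under essentially the conditions of LLK, the resulting estimator has a normal limit that is at least as concentrated as theirs. In smooth models, every linear combination with zero limiting variance is estimated at rate $n$. For LLK's logistic weights with linear treatment contrasts, these combinations include all coefficients except the intercept. The reason is that the boundary equates an exponential function with a rational one, and a nonconstant change in the exponent cannot be offset by changing the rational function.

This work is related to threshold and change-plane regression, where rate $n$ and compound Poisson limits are well known (Chan, 1993; Kosorok and Song, 2007; Kang et al., 2022). There the boundary has its own parameters. Here the utility and the outcome regressions determine it jointly, and the problem is to find what it reveals about the utility. Our treatment of posterior quantiles adapts ideas of Ibragimov and Has'minskii (1981), Hirano and Porter (2003), Chernozhukov and Hong (2004) and Yu (2012). The penalty is an exact penalty in the sense of Han and Mangasarian (1979), and our comparison of limits has the form of Hájek's (1970) convolution theorem. Radchenko (2008) gives a general account of mixed rates.

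Section 2 introduces the estimator, and Section 3 states the general theory. Section 4 applies it to LLK's two utility models. Section 5 discusses limitations. The appendices contain the proofs and a lower bound for nonparametric outcome models.

## 2. Penalized Pseudo-likelihood Estimation of Utility Functions

We observe $n$ independent copies of $(X,A,Y,Z)$. The covariates $X$ lie in a compact set $\mathcal X\subset\mathbb R^p$, the treatment $A$ is $\pm1$, and $Y,Z$ are real outcomes. We write $\mathbb E_n$ for the sample mean.

**Assumption 1.** The observed outcomes equal the potential outcomes under the treatment received. Given $X$, treatment is independent of the potential outcomes, and its probabilities are bounded away from zero.

Define the contrast $R_Y(x)=\mathbb E(Y\mid X=x,A=1)-\mathbb E(Y\mid X=x,A=-1)$, and define $R_Z$ likewise. The utility is $\omega_\theta(X)Y+\{1-\omega_\theta(X)\}Z$, where $\omega_\theta$ takes values in $[0,1]$ and $\theta\in\mathbb R^m$ has true value $\theta_0$. Put $\omega_0=\omega_{\theta_0}$ and $\operatorname{sign}(0)=1$. The optimal rule is
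$$
d_0=\operatorname{sign}(D_0),\qquad D_0=\omega_0R_Y+(1-\omega_0)R_Z .
$$
The regret of a rule $d$, its loss in mean utility, is $\operatorname{Reg}(d)=\mathbb E_X[|D_0(X)|\,1\{d(X)\ne d_0(X)\}]$. Clinicians follow LLK's model,
$$
\Pr\{A=d_0(X)\mid X\}=P_{\beta_0}(X),\qquad P_\beta(x)=\operatorname{expit}(x^\top\beta).
$$
The log-likelihood of the decisions under a rule $d$ is
$$
\ell_n(d,\beta)=\mathbb E_n\big[X^\top\beta\,1\{A=d(X)\}-\log(1+e^{X^\top\beta})\big].
$$

Let $\widehat R_Y,\widehat R_Z$ be fitted contrasts with basis functions $\phi_Y,\phi_Z$. Let $\widehat\Sigma/n$ estimate the covariance of their $q$ coefficients, as made precise in Assumption 3. For a correction $g=(g_Y,g_Z)\in\mathbb R^q$, set
$$
\widehat D_{\theta,g}=\omega_\theta(\widehat R_Y+\phi_Y^\top g_Y)+(1-\omega_\theta)(\widehat R_Z+\phi_Z^\top g_Z),\qquad \widehat d_{\theta,g}=\operatorname{sign}(\widehat D_{\theta,g}).
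$$
If the contrasts come from a parametric model with fitted coefficient $\widehat\gamma$, we instead evaluate that model at $\widehat\gamma+g$. The two definitions agree for linear models. Write $\|g\|_n=(g^\top\widehat\Sigma^{-1}g)^{1/2}$.

**Algorithm 1.**

1. Compute LLK's estimator $(\widehat\theta,\widehat\beta)$, which maximizes $\ell_n(\widehat d_{\theta,0},\beta)$.
2. Over $\|\theta-\widehat\theta\|+\|g\|\le n^{-1/3}$, find $(\widetilde\theta,\widetilde g)$ maximizing, to within $1/n$,
$$
\ell_n(\widehat d_{\theta,g},\widehat\beta)-\lambda_n\|g\|_n .
$$
3. Set $\widetilde d=\widehat d_{\widetilde\theta,\widetilde g}$, and let $\widetilde\beta$ maximize $\ell_n(\widetilde d,\beta)$.
4. For each column $s_j$ of $\widehat\Sigma^{1/2}$, repeat step 2 with penalty $\lambda_n\|g-n^{-1/2}s_j\|_n$ to obtain $\widetilde\theta^{(j)}$. Set $\widehat V=n\sum_{j=1}^q(\widetilde\theta^{(j)}-\widetilde\theta)(\widetilde\theta^{(j)}-\widetilde\theta)^\top$.

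## 3. Theoretical Results

We state the results for patient-specific weights, which include fixed weights. Proofs are in Appendix A. Let
$$
\psi_A=[1\{A=d_0(X)\}-P_{\beta_0}(X)]X,\qquad I_0=\mathbb E\,\psi_A\psi_A^\top .
$$

**Assumption 2.** The point $(\theta_0,\beta_0)$ is interior to the parameter space, $(\widehat\theta,\widehat\beta)$ is consistent, and $I_0$ is nonsingular. The derivative $\dot\omega_\theta=\partial\omega_\theta/\partial\theta$ exists near $\theta_0$. As $\theta\to\theta_0$, it converges uniformly on $\mathcal X$ to the bounded function $\dot\omega_{\theta_0}$.

**Assumption 3.** The functions $R_Y,R_Z,\phi_Y,\phi_Z$ are bounded. There is a mean-zero influence vector $\psi=(\psi_Y,\psi_Z)$, with finite positive definite covariance $\Sigma$, such that
$$
\sup_{\mathcal X}|\widehat R_Y-R_Y-\phi_Y^\top\mathbb E_n\psi_Y|=o_P(n^{-1/2}),
$$
and likewise for $Z$. Also, $\widehat\Sigma\to\Sigma$ in probability.

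Let $Z_{R,n}=\sqrt n\,\mathbb E_n\psi$ and $Z_{A,n}=\sqrt n\,\mathbb E_n\psi_A$, with joint normal limit $(Z_R,Z_A)$. Define the $\mathbb R^{m+q}$-valued function
$$
S=\big((R_Y-R_Z)\dot\omega_{\theta_0},\ \omega_0\phi_Y,\ (1-\omega_0)\phi_Z\big).
$$

**Assumption 4.** (i) There are $f_0\in(0,\infty)$ and a probability measure $\nu$ such that, for each choice of sign,
$$
\epsilon^{-1}\Pr\{X\in\cdot\,,\ 0\le\pm D_0(X)\le\epsilon\}\to f_0\nu\quad\text{weakly as }\epsilon\downarrow0 ,
$$
and $S$ is continuous $\nu$-almost everywhere.

(ii) For $h=(u,w)\in\mathbb R^m\times\mathbb R^q$, put
$$
k(h)=f_0\int x\{2P_{\beta_0}(x)-1\}\,|S(x)^\top h|\,d\nu(x),\qquad K(h)=\beta_0^\top k(h).
$$
Then $K(u,0)>0$ for every $u\ne0$.

**Remark 1.** These are LLK's conditions, with their consistency theorem taken as the starting point. They state a two-sided version of Assumption 4(i). We make explicit the one-sided convergence, the continuity of $S$ and the interior-point condition on which their expansion relies. Assumption 4(ii) is their nondegeneracy condition. Their bootstrap also uses $\phi_Y,\phi_Z$ and $\widehat\Sigma$. Our estimator does not need their assumption that $K(\cdot,w)$ has a unique minimizer. Our $k$ is the function that arises in their proof; their displayed $k_0$ omits $f_0$ and has extra factors $R_Y,R_Z$.

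Since $x^\top\beta_0\{2P_{\beta_0}(x)-1\}\ge0$, the function $K$ is a seminorm. Its kernel $N$ consists of the perturbations that the decisions cannot detect to first order. By Assumption 4(ii),
$$
N=\{(Lw,w):w\in G\}
$$
for a subspace $G\subset\mathbb R^q$ and a linear map $L$. Let $\Pi$ be the orthogonal projection onto $G$ for the inner product given by $\Sigma^{-1}$. Define
$$
\Gamma=L\Pi,\qquad c_0=\min\{K(h):h\perp N,\ \|h\|=1\}>0,\qquad \lambda_0=c_0/\|\Sigma^{-1/2}\| .
$$

**Theorem 1 (Asymptotic distribution).** Under Assumptions 1–4, if $\lambda_n\to\lambda\in(0,\lambda_0)$, then
$$
\sqrt n\begin{pmatrix}\widetilde\theta-\theta_0\\ \widetilde\beta-\beta_0\end{pmatrix}
=\begin{pmatrix}\Gamma Z_{R,n}\\ I_0^{-1}Z_{A,n}\end{pmatrix}+o_P(1),
\qquad \widehat V=\Gamma\Sigma\Gamma^\top+o_P(1).
$$

Thus the limit is normal, and $\beta_0$ is estimated as accurately as if the optimal rule were known. Wald intervals are valid for every linear combination with positive limiting variance.

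**Theorem 2 (Comparison with the pseudo-likelihood).** Suppose Assumptions 1–4 hold and, as in LLK, $K(\cdot,w)$ has a unique minimizer $U(w)$ for each $w$. With $Z^\perp=Z_R-\Pi Z_R$,
$$
\sqrt n\begin{pmatrix}\widehat\theta-\theta_0\\ \widehat\beta-\beta_0\end{pmatrix}\rightsquigarrow
\begin{pmatrix}\Gamma Z_R\\ I_0^{-1}Z_A\end{pmatrix}
+\begin{pmatrix}U(Z^\perp)\\ -I_0^{-1}k\{U(Z^\perp),Z^\perp\}\end{pmatrix}.
$$
The vector $U(Z^\perp)$ is independent of $\Gamma Z_R$. If $\mathbb E\psi\psi_A^\top=0$, the two summands are independent. If $G\ne\mathbb R^q$, the limit for $\widehat\beta$ has nonzero mean, and $n\operatorname{Reg}(\widehat d_{\widehat\theta,0})$ converges in law to an almost surely positive variable.

The condition $\mathbb E\psi\psi_A^\top=0$ holds whenever $\mathbb E(\psi\mid X,A)=0$, as for correctly specified regressions. By Anderson's inequality, the new limit then gives at least as much probability to every symmetric convex set. In both models of Section 4, $G\ne\mathbb R^q$.

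For the remaining results the contrasts have a parametric model with coefficient $\gamma$. Put $\eta=(\theta,\gamma)$, and let $D_\eta$ be the corresponding weighted contrast.

**Assumption 5.** (i) The model is correct at $\eta_0=(\theta_0,\gamma_0)$, $\widehat D_{\theta,g}=D_{(\theta,\widehat\gamma+g)}$, and $\widehat\gamma-\gamma_0=\mathbb E_n\psi+o_P(n^{-1/2})$.

(ii) For some $C$, the following hold on $\mathcal X$:
$$
|D_{\eta_0+h}-D_0-S^\top h|\le C\|h\|^2\ \text{ for small }h,\qquad |S^\top h|\le C\|h\||D_0|\ \text{ for }h\in N .
$$

Proposition 1 below shows that part (ii) holds for every analytic model with a regular boundary.

**Theorem 3 (Fast rates).** Suppose Assumptions 1–5 hold, $n^{1/3}\lambda_n\to\infty$ and $\limsup\lambda_n<\lambda_0$. For example, take $\lambda_n=n^{-1/4}$. Then the conclusions of Theorem 1 hold, and
$$
c^\top(\widetilde\theta-\theta_0)=O_P(n^{-1})\quad\text{whenever } c^\top\Gamma=0,
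$$
$$
\Pr\nolimits_X\{\widetilde d(X)\ne d_0(X)\}=O_P(n^{-1}),\qquad \operatorname{Reg}(\widetilde d)=O_P(n^{-2}).
$$

For inference at rate $n$, we separate out the part of $\eta$ that determines the rule.

**Assumption 6.** There are $C^2$ coordinates $\eta=\eta(\xi,\zeta)$ near $\eta_0=\eta(\xi_0,\zeta_0)$, with $\xi\in\mathbb R^r$, such that $\operatorname{sign}(D_\eta)=d_\xi$ does not depend on $\zeta$. At $\eta_0$, the columns of $\partial\eta/\partial\zeta$ span $N$.

Let $\widetilde\xi$ be the $\xi$-coordinate of $(\widetilde\theta,\widehat\gamma+\widetilde g)$. Consider the density proportional to $\exp\{n\ell_n(d_\xi,\widehat\beta)\}$ on $\|\xi-\widetilde\xi\|\le n^{-1/3}$. For fixed $c\ne0$, let $\widehat\chi_\alpha$ be the $\alpha$-quantile of $c^\top\xi$ under this density.

To describe its limit, let $\dot\eta=\partial\eta/\partial\xi$ at $\eta_0$, let $T=\dot\eta^\top S$, and put
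$$
F(v,s)=1\{\operatorname{sign}(v+s)\ne\operatorname{sign}(v)\}.
$$
Let $\mu$ be the measure on triples $(v,x,e)$ obtained from $f_0\,dv\,d\nu(x)$ by adding a mark $e=\pm1$, with $e=1$ having probability $P_{\beta_0}(x)$. For a Poisson process $\{(v_j,x_j,e_j)\}$ with intensity $\mu$, define
$$
\Lambda(t)=\exp\Big[-\sum_j e_j\,x_j^\top\beta_0\,F\{v_j,T(x_j)^\top t\}\Big],\qquad t\in\mathbb R^r .
$$

**Theorem 4 (Inference at rate $n$).** Under the conditions of Theorem 3 and Assumption 6, $\int\Lambda<\infty$ almost surely. Let $\chi_\alpha$ be the $\alpha$-quantile of $c^\top t$ under $\pi=\Lambda/\int\Lambda$. For $0<\alpha<1$,
$$
n(\widehat\chi_\alpha-c^\top\xi_0)\rightsquigarrow\chi_\alpha,\qquad \Pr(c^\top\xi_0\le\widehat\chi_\alpha)\to\alpha .
$$
Moreover, $0<\mathbb E|\chi_{1/2}|<\infty$.

Hence $[\widehat\chi_{\alpha/2},\widehat\chi_{1-\alpha/2}]$ has length $O_P(n^{-1})$ and limiting coverage $1-\alpha$.

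For optimality, suppose the law of $(Y,Z)$ given $(X,A)$ belongs to a family indexed by $\gamma$ and a finite-dimensional nuisance parameter $\rho$. Suppose this family is differentiable in quadratic mean at the truth, with nonsingular information, and $\psi$ is the efficient influence function for $\gamma$. An example is least squares in a Gaussian linear model with the same regressors for both outcomes.

Let $\Pr_{t,s}$ be the law of the sample when $\xi=\xi_0+t/n$ and $(\zeta,\beta,\rho)=(\zeta_0,\beta_0,\rho_0)+s/\sqrt n$. For a sequence of losses $\mathsf L_n$, define
$$
\mathcal R[\mathsf L_n]=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\|t\|+\|s\|\le M}\mathbb E_{t,s}\min(\mathsf L_n,M).
$$

**Theorem 5 (Optimality).** In this setting, under the conditions of Theorem 4, the following hold for every sequence of estimators $\kappa_n$.

(a) For $c\in\mathbb R^{m+p}$,
$$
\mathcal R\big[n\{\kappa_n-c^\top(\theta,\beta)\}^2\big]\ge c^\top\operatorname{diag}(\Gamma\Sigma\Gamma^\top,I_0^{-1})\,c,
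$$
with equality for $\kappa_n=c^\top(\widetilde\theta,\widetilde\beta)$.

(b) For nonzero $c\in\mathbb R^r$, we have $\mathcal R[\,n|\kappa_n-c^\top\xi|\,]\ge\mathbb E|\chi_{1/2}|$, with equality for $\kappa_n=\widehat\chi_{1/2}$.

(c) For $t\neq0$, no estimated rule has regret $o_P(n^{-2})$ under both $\Pr_{0,0}$ and $\Pr_{t,0}$.

## 4. Two Models for the Utility Function

In this section Assumptions 1–3 and 5(i) hold, $\phi_Y$ and $\phi_Z$ are the derivatives of the contrasts in their coefficients, and $\lambda_n=n^{-1/4}$.

The first coordinate of $X$ is 1. We identify $x$ with its other coordinates and take gradients in those coordinates. They have a bounded density that is positive and continuous on a bounded open set $O$ and zero elsewhere, and $\mathcal X=\overline O$. Call the boundary $\mathcal M=\{x\in\overline O:D_0(x)=0\}$ *regular* if:

- it is nonempty and equals the closure of $\mathcal M\cap O$;
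- $\nabla D_0\ne0$ on $\mathcal M$;
- its intersections with $\partial O$ and with $\{x^\top\beta_0=0\}$ have zero surface measure.

**Proposition 1.** Suppose $D_\eta(x)$ is real analytic near $\overline O\times\{\eta_0\}$ and the boundary is regular. Then Assumptions 4(i) and 5(ii) hold, and $N=\{h:S^\top h=0\text{ on }\mathcal M\}$.

We assume a regular boundary in both examples.

### 4.1 Fixed Utility

Let $\omega_\theta\equiv\theta\in(0,1)$, $R_Y=x^\top\gamma_Y$ and $R_Z=x^\top\gamma_Z$, with $\gamma_Y,\gamma_Z$ linearly independent. Put $\delta=\theta\gamma_Y+(1-\theta)\gamma_Z$. At the true parameter, Proposition 1 gives
$$
N=\{h:u(\gamma_Y-\gamma_Z)+\theta_0w_Y+(1-\theta_0)w_Z\in\mathbb R\delta\}.
$$
Assumption 4(ii) follows. For Assumption 6, choose $j$ with $\delta_j\ne0$ and let $\xi$ be $\delta/|\delta_j|$ with entry $j$ deleted. This map is a submersion whose derivative has kernel $N$.

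The projection $\Pi$ amounts to generalized least squares on $J=(\gamma_Y-\gamma_Z,\ \delta)$, with error covariance $\Omega=\operatorname{Var}\{\theta_0\psi_Y+(1-\theta_0)\psi_Z\}$. The limiting variance of $\widetilde\theta$ is therefore the first diagonal entry of $(J^\top\Omega^{-1}J)^{-1}$.

### 4.2 Patient-specific Utility

Let $\omega_\theta(x)=\operatorname{expit}(\bar x^\top\theta)$, where $\bar x$ is a subvector of $x$ containing the intercept. Write $\theta=(\theta_1,\theta_{(1)})$, so that the slopes $\theta_{(1)}$ describe preference heterogeneity. Let $R_Y=\phi_Y^\top\gamma_Y$ and $R_Z=\phi_Z^\top\gamma_Z$, where each basis consists of linearly independent polynomials.

**Theorem 6 (Preference heterogeneity at rate $n$).**

(a) Suppose $R_Y$ and $R_Z$ are coprime, and each has the largest degree that its basis allows. Suppose that at some point of $\mathcal M\cap O$ we have $R_Y\ne0$ and the vectors $\nabla\omega_0,\nabla D_0$ are linearly independent. Then Assumptions 4–6 hold, $\theta_{(1)}$ is a subvector of $\xi$, and
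$$
\widetilde\theta_{(1)}-\theta_{0,(1)}=O_P(n^{-1}). \tag{1}
$$
With $J$ the $q\times2$ block-diagonal matrix $\operatorname{diag}(\gamma_Y,\gamma_Z)$,
$$
\sqrt n(\widetilde\theta_1-\theta_{0,1})\rightsquigarrow \mathrm{Normal}\big\{0,\ (-1,1)(J^\top\Sigma^{-1}J)^{-1}(-1,1)^\top\big\}.
$$

(b) Suppose $\phi_Y=\phi_Z=x$ and $\nabla R_Y,\nabla R_Z$ are linearly independent. Then Assumption 4(ii) alone implies (1). If also $\bar x=x$, it implies the hypotheses of (a).

(c) In the setting of (b), suppose Assumption 4(ii) holds, $\bar x=x$, and $R_Y>0$ on $\mathcal M\cap O$. Then $\sqrt n(\widehat\theta_{(1)}-\theta_{0,(1)})$ does not converge to zero in probability.

By (b), for linear contrasts with nonparallel gradients, LLK's own nondegeneracy condition already permits rate $n$. Part (c) shows that their estimator does not achieve it. Its sign condition says that, for borderline patients, treatment helps one outcome and harms the other.

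For example, LLK simulate from
$$
R_Y=8x_1-4x_2+4,\quad R_Z=4x_1-8x_2-4,\quad \omega_0=\operatorname{expit}(1-x_1/2),\quad x^\top\beta_0=\tfrac12+x_1 .
$$
Truncate their normal covariates to $|x_1|<1$ and $|x_j|<4$ for $j\ge2$. The boundary is the graph $x_2+1=(x_1+1)(1+\omega_0)/(2-\omega_0)$. It is regular, and all three parts of Theorem 6 apply.

## 5. Discussion

Clinician decisions carry information about the outcome regressions as well as the utility. Using it removes the nonstandard component of LLK's limit. In their leading model, it also changes the rate at which preference heterogeneity and the optimal rule are learned.

The results have several limits. Without Assumption 5, the penalty must lie below the unknown constant $\lambda_0$. The fast rates need correct parametric models and a jump in the treatment probability. Appendix B shows that even rate $\sqrt n$ is impossible when the contrasts are only known to be smooth.

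If $\bar x=x$, the contrasts are linear and $\theta_{0,(1)}=0$, then the boundary is a hyperplane and Assumption 4(ii) fails. Neither LLK's theorem nor ours covers that point. Finally, the theory concerns global maximizers of nonsmooth criteria. We have not studied computation or finite-sample performance.

## Appendix A: Proofs

Constants $C,c'$ are positive and may change between occurrences. Probabilities are outer probabilities where needed.

Put $e=Ad_0(X)$. For a function $\Delta$ on $\mathcal X$, let $k_n(\Delta)=\mathbb E_n[eXF\{D_0(X),\Delta(X)\}]$. If $d=\operatorname{sign}(D_0+\Delta)$, then
$$
\ell_n(d,\beta)=\ell_n(d_0,\beta)-\beta^\top k_n(\Delta). \tag{2}
$$
The first term is a concave logistic log-likelihood. Its score at $\beta_0$ is $\mathbb E_n\psi_A$, and its Hessian tends to $-I_0$ uniformly on shrinking neighborhoods. Hence, whenever $k_n(\Delta)=O_P(n^{-1/2})$, the maximizer $\beta$ of (2) satisfies
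$$
\sqrt n(\beta-\beta_0)=I_0^{-1}\{Z_{A,n}-\sqrt n\,k_n(\Delta)\}+o_P(1). \tag{3}
$$

Let $\mu_a$ be $a^{-1}$ times the law of $(D_0(X)/a,X,e)$. By Assumption 4(i), $\Pr(|D_0(X)|\le\epsilon)\le C\epsilon$. The same assumption gives $\mu_af\to\mu f$ as $a\downarrow0$ when $f$ is the product of $1\{0\le\pm v\le b\}$ and a continuous function of $(x,e)$. Uniform approximation by linear combinations of such functions shows that
$$
\mu_a\to\mu\quad\text{weakly on every strip }\{|v|\le M\}. \tag{4}
$$

**Lemma 1.** Let $\delta_n\to0$ and $M_n\to\infty$. Uniformly over triples $(a,h,\Delta)$ with
$$
M_n/n\le a\le\delta_n,\qquad \|h\|\le a,\qquad |\Delta-S^\top h|\le\delta_n(a+|D_0|)\ \text{ on }\mathcal X,
$$
we have
$$
k_n(\Delta)=k(h)+o_P(a),\qquad \operatorname{Reg}\{\operatorname{sign}(D_0+\Delta)\}=\frac{f_0}{2}\int(S^\top h)^2d\nu+o(a^2).
$$

*Proof.* Increasing $a$ by a factor less than two, we may assume $a=2^jM_n/n$ for an integer $j\ge0$. Let $C_S=\sup\|S\|$ and $v=D_0/a$. Fix $\tau>0$ and a finite $\tau$-net of the unit ball. Choose $h'$ in the net within $\tau$ of $h/a$.

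If $F(v,s)=1$, then $|v|\le|s|$. Once $\delta_n\le1/2$, both $F(v,\Delta/a)$ and $F(v,S^\top h')$ therefore vanish for $|v|>2C_S+1$. For the other values of $v$, and large $n$, we have $|\Delta/a-S^\top h'|\le(C_S+1)\tau$. Thus
$$
|F(v,\Delta/a)-F(v,S^\top h')|\le1\{|v+S^\top h'|\le(C_S+1)\tau\}. \tag{5}
$$

Let $f$ be either $exF(v,S^\top h')$ or the right side of (5). There are finitely many such functions. Each is bounded, supported in a strip, and continuous $\mu$-almost everywhere. By (4), the mean of $a^{-1}\mathbb E_nf(D_0/a,X,e)$ tends to $\mu f$, uniformly over $a\le2\delta_n$. Its variance is at most $C/(na)=C2^{-j}/M_n$. Chebyshev's inequality, summed over $j$, gives convergence in probability uniformly in $j$.

The two values of $\mu f$ are $k(h')$ and $2f_0(C_S+1)\tau$. Since $k$ is Lipschitz and positively homogeneous, letting $\tau\downarrow0$ proves the first claim. For the second, multiply (5) by $|v|$, integrate against $\mu_a$, and use $\int|v|F(v,s)\,dv=s^2/2$. ∎

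### The preliminary estimator

Let $z_n=\mathbb E_n\psi$, or $z_n=\widehat\gamma-\gamma_0$ under Assumption 5. Index $(\theta,g)$ by $h=(u,w)=(\theta-\theta_0,\ g+z_n)$, and put $\Delta_h=\widehat D_{\theta,g}-D_0$. Uniformly on any shrinking neighborhood of $h=0$, our assumptions give
$$
\sup_{\mathcal X}|\Delta_h-S^\top h|=o_P(\|h\|+n^{-1/2}).
$$
An $o_P(1)$ variable is bounded by some deterministic null sequence with probability tending to one. So Lemma 1, with $a=\|h\|+n^{-1/2}$, gives uniformly
$$
k_n(\Delta_h)=k(h)+o_P(\|h\|+n^{-1/2}). \tag{6}
$$

By (2), $\widehat u=\widehat\theta-\theta_0$ minimizes $\widehat\beta^\top k_n(\Delta_{(u,z_n)})$. Compare it with $u=0$, and use $K(u,z_n)\ge c'\|u\|-C\|z_n\|$. This gives $\widehat u=O_P(n^{-1/2})$. Comparing next with a minimizer of $K(\cdot,z_n)$ gives
$$
K(\sqrt n\,\widehat u,Z_{R,n})\le\min_uK(u,Z_{R,n})+o_P(1). \tag{7}
$$
With probability tending to one, the feasible set of Algorithm 1 therefore lies in $\|h\|\le2n^{-1/3}$ and contains any given $O_P(n^{-1/2})$ point.

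### Proof of Theorems 1 and 3

Write $h=h^N+h^\perp$ for the Euclidean decomposition along $N$. We have $S^\top h^N=0$ $\nu$-almost everywhere on $\{x^\top\beta_0\ne0\}$, and $2P_{\beta_0}-1=0$ elsewhere. Hence $k(h)=k(h^\perp)$. We claim that, uniformly on the feasible set,
$$
k_n(\Delta_h)=k(h^\perp)+o_P\{\|h^\perp\|+r_n(h)\},\qquad r_n(h)\le2\lambda_n(\|h\|+n^{-1/2}). \tag{8}
$$

For Theorem 1, this is (6) with $r_n(h)=\lambda_n(\|h\|+n^{-1/2})$.

For Theorem 3, take any $M_n\to\infty$ with $M_n\le n^{1/3}\lambda_n$, and put $r_n(h)=M_n(\|h\|^2+n^{-1})$. The bound on $r_n$ follows from $\|h\|\le2n^{-1/3}$. Assumption 5 gives
$$
|\Delta_h-S^\top h^\perp|\le C\|h\||D_0|+C\|h\|^2. \tag{9}
$$
Lemma 1 applied to $h^\perp$, with $a=\|h^\perp\|+r_n(h)$, now proves (8).

We treat steps 2 and 4 of the algorithm together. Let $z=z_n$ in step 2 and $z=z_n+n^{-1/2}s_j$ in step 4. By (2), the solution $\widetilde h=(\widetilde u,\widetilde w)$ minimizes
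$$
\widehat\beta^\top k_n(\Delta_h)+\lambda_n\|w-z\|_n
$$
to within $1/n$. Comparison with $h=0$, using (8), gives
$$
\{c_0-o_P(1)\}\|\widetilde h^\perp\|+\lambda_n\|\widetilde w\|_n\le O_P(\lambda_nn^{-1/2})+o_P(\lambda_n\|\widetilde h\|).
$$
The sequence $\lambda_n$ is bounded, and $\|h^\perp\|+\|w\|$ is a norm by Assumption 4(ii). Thus $\widetilde h=O_P(n^{-1/2})$.

Let $\Pi_n$ project onto $G$ in the norm $\|\cdot\|_n$, and let $w^N\in G$ be the second component of $\widetilde h^N$. Compare $\widetilde h$ with $(L\Pi_nz,\Pi_nz)\in N$. By (8) and the triangle inequality,
$$
\{c_0-\lambda_n\|\widehat\Sigma^{-1/2}\|-o_P(1)\}\|\widetilde h^\perp\|
+\lambda_n\big\{\|w^N-z\|_n-\|\Pi_nz-z\|_n\big\}\le o_P(\epsilon_n). \tag{10}
$$
Here $\epsilon_n=\lambda_nn^{-1/2}$ for Theorem 1, and $\epsilon_n=M_n/n\le\lambda_nn^{-1/2}$ for Theorem 3.

The first coefficient in (10) is bounded away from zero with probability tending to one. The second term is nonnegative by the definition of $\Pi_n$. Hence $\|\widetilde h^\perp\|=o_P(\epsilon_n)$, and the difference of norms is $o_P(n^{-1/2})$. By Pythagoras' theorem,
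$$
\|w^N-\Pi_nz\|_n^2=\|w^N-z\|_n^2-\|\Pi_nz-z\|_n^2=o_P(n^{-1}).
$$
Since $\Pi_n\to\Pi$ in probability, $\widetilde u=\Gamma z+o_P(n^{-1/2})$.

This is the expansion of $\widetilde\theta$. It also gives $\sqrt n(\widetilde\theta^{(j)}-\widetilde\theta)=\Gamma s_j+o_P(1)$, and hence the limit of $\widehat V$. By (8), $k_n(\Delta_{\widetilde h})=o_P(n^{-1/2})$, so (3) gives the expansion of $\widetilde\beta$.

Under the conditions of Theorem 3, $\|\widetilde h^\perp\|=o_P(M_n/n)$ however slowly $M_n$ diverges. Therefore $\widetilde h^\perp=O_P(n^{-1})$. If $c^\top\Gamma=0$, then $(c,0)\perp N$, so $c^\top\widetilde u=O_P(n^{-1})$.

Wherever $\widetilde d\ne d_0$, we have $|D_0|\le|\Delta_{\widetilde h}|$. By (9), this forces $|D_0|\le C(\|\widetilde h^\perp\|+\|\widetilde h\|^2)=O_P(n^{-1})$. The last two claims follow from $\Pr(|D_0(X)|\le\epsilon)\le C\epsilon$. ∎

### Proof of Theorem 2

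By tightness, (7) and uniqueness, $\sqrt n\,\widehat u\rightsquigarrow U(Z_R)$ jointly with $(Z_{R,n},Z_{A,n})$. By (3) and (6), the corresponding limit for $\widehat\beta$ is $B=I_0^{-1}[Z_A-k\{U(Z_R),Z_R\}]$.

Both $k$ and $K$ are unchanged by adding $(\Gamma Z_R,\Pi Z_R)\in N$ to their argument. Hence
$$
U(Z_R)=\Gamma Z_R+U(Z^\perp),\qquad k\{U(Z_R),Z_R\}=k\{U(Z^\perp),Z^\perp\}.
$$
The normal vectors $\Pi Z_R$ and $Z^\perp$ are uncorrelated. The independence claims follow.

If $G\ne\mathbb R^q$, then $Z_R\notin G$ almost surely, so $K\{U(Z_R),Z_R\}>0$. Thus $\mathbb E\,\beta_0^\top I_0B<0$. By Lemma 1, $n$ times the regret converges in law to $(f_0/2)\int\{S^\top(U(Z_R),Z_R)\}^2d\nu$. This is positive whenever $K\{U(Z_R),Z_R\}$ is. ∎

### Proof of Theorem 4

*Convergence.* Let
$$
\Lambda_n(t,\beta)=\exp[n\{\ell_n(d_{\xi_0+t/n},\beta)-\ell_n(d_0,\beta)\}].
$$
It is given by (2) with $\Delta=D_{\eta(\xi_0+t/n,\zeta_0)}-D_0=T^\top t/n+O(\|t\|^2/n^2)$. For bounded $t$, only the points $(nD_0(X_i),X_i,e_i)$ in a fixed strip contribute.

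If $n$ times the common law of $n$ independent points converges vaguely to $\mu$, the points converge in law to a Poisson process of intensity $\mu$ (Resnick, 1987, Proposition 3.21). By (4), this applies here. Under a Skorokhod representation, the finitely many points in the strip converge almost surely. The limit points have $v_j\ne0$ and are continuity points of $T$.

Consequently, if $t_n\to t$ and $\beta_n\to\beta_0$, then $\Lambda_n(t_n,\beta_n)\to\Lambda(t)$ unless $v_j+T(x_j)^\top t=0$ for some $j$. The exceptional $t$ form a Lebesgue-null set, and a fixed $t$ is almost surely not exceptional. Bounded convergence gives convergence in $L^1$ on every ball.

The range of $\dot\eta$ is complementary to $N$, so $K(\dot\eta t)\ge2c'\|t\|$. For any $M_n\to\infty$, Lemma 1 shows that, with probability tending to one,
$$
\Lambda_n(t,\widehat\beta)\le e^{-c'\|t\|}\qquad\text{for all } M_n\le\|t\|\le2n^{2/3}.
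$$
As $M_n$ is arbitrary, the integral over $M\le\|t\|\le2n^{2/3}$ tends to zero in probability when $n\to\infty$ and then $M\to\infty$. It follows that $\int\Lambda<\infty$ almost surely, and that the posterior density of $t$ converges in law to $\pi$ in $L^1(\mathbb R^r)$. Since $\pi>0$ everywhere, the quantiles converge.

*Coverage.* Put $\Lambda_s=\Lambda(s+\cdot)/\Lambda(s)$. Weighting the law of the Poisson process by $\Lambda(s)$ exchanges the two mark probabilities at exactly the points where $F(v,T^\top s)=1$. Under the weighted law, the points
$$
\big(v+T(x)^\top s,\ x,\ (-1)^{F(v,T(x)^\top s)}e\big)
$$
again form a Poisson process of intensity $\mu$. The function $\Lambda$ built from these points is $\Lambda_s$. So for every nonnegative functional $H$,
$$
\mathbb E\{\Lambda(s)H(\Lambda_s)\}=\mathbb EH(\Lambda). \tag{11}
$$
Now $\pi(s)=\Lambda(s)\Lambda_s(-s)/\int\Lambda_s$. Applying (11) and integrating in $s$ gives
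$$
\mathbb E\int\pi(s)H(\Lambda_s)\,ds=\int\mathbb E\{\pi(-s)H(\Lambda)\}\,ds=\mathbb EH(\Lambda). \tag{12}
$$
The quantile computed from $\Lambda_s$ is $\chi_\alpha-c^\top s$. Thus (12) gives $\Pr(\chi_\alpha\ge0)=\alpha$ and $\Pr(\chi_\alpha=0)=0$, which proves the coverage claim. It also gives
$$
\mathbb E|\chi_{1/2}|=\mathbb E\min_y\int|y-c^\top s|\,\pi(s)\,ds>0. \tag{13}
$$

*Finiteness.* Let $m_s$ count the points with $|v+T(x)^\top s|\le\sup\|T\|$. It is Poisson, with a mean that does not depend on $s$. On the unit ball around $s$, we have $\Lambda\ge\Lambda(s)e^{-Cm_s}$. Using the balls around $0$ and $s$ to bound $\int\Lambda$ from below gives
$$
\pi(s)\le C\Lambda(s)^{1/4}e^{C(m_0+m_s)} .
$$
The Poisson exponential formula gives
$$
\mathbb E\Lambda(s)^{1/2}=\exp\Big[-f_0\int\big\{1-2\sqrt{P_{\beta_0}(1-P_{\beta_0})}\big\}|T^\top s|\,d\nu\Big]\le e^{-c'\|s\|},
$$
because the integral is a seminorm that vanishes only when $K(\dot\eta s)=0$. By the Cauchy–Schwarz inequality, $\mathbb E\pi(s)\le Ce^{-c'\|s\|}$. Hence (13) is finite. ∎

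### Proof of Theorem 5

*Lower bound in (a).* In the submodel $t=0$ the rule is fixed, so the submodel is differentiable in quadratic mean. The matrix $J=\partial\gamma/\partial\zeta$ has full column rank and range $G$, and $\partial\theta/\partial\zeta=LJ$. The efficient score for $\zeta$ is $J^\top\Sigma^{-1}\psi$. The score $\psi_A$ for $\beta$ is orthogonal to all outcome scores. The efficient influence functions for $\theta$ and $\beta$ are therefore
$$
LJ(J^\top\Sigma^{-1}J)^{-1}J^\top\Sigma^{-1}\psi=\Gamma\psi\qquad\text{and}\qquad I_0^{-1}\psi_A .
$$
In such a model, the local asymptotic minimax risk for a bowl-shaped loss is at least its expectation under the efficient normal law (van der Vaart, 1998, Theorem 8.11). Apply this to truncated squared error, and let the truncation level increase.

*Lower bound in (b).* Take $s=0$, and let $t$ range over the ball $B_M$ of radius $M$. Replace the conditional outcome law by the true one. This costs $O(n^{-2})$ in squared Hellinger distance per observation, since $\gamma$ moves by $O(n^{-1})$ and the treatment probabilities are bounded below. The sample law thus changes by $o(1)$ in total variation, and its likelihood ratio becomes $\Lambda_n(t,\beta_0)$.

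Fix $b>0$, and define
$$
\mathcal B(\Lambda,E)=\inf_y\frac{\int_E\min(|y-c^\top t|,b)\,\Lambda(t)\,dt}{\int_E\Lambda(t)\,dt}.
$$
Bound the maximum risk below by the average risk over $B_M$, and minimize over the estimate inside the expectation. By $L^1$ convergence and Fatou's lemma, the lower limit of the risk truncated at $b$ is at least
$$
\frac1{|B_M|}\int_{B_M}\mathbb E\{\Lambda(t)\mathcal B(\Lambda,B_M)\}\,dt
=\frac1{|B_M|}\int_{B_M}\mathbb E\,\mathcal B(\Lambda,B_M-t)\,dt .
$$
The equality follows from (11) and $\mathcal B(\Lambda,B_M)=\mathcal B(\Lambda_t,B_M-t)$.

Substitute $t=Mt'$. For $\|t'\|<1$, the sets $B_M-Mt'$ increase to $\mathbb R^r$. By bounded convergence, the last display tends to $\mathbb E\,\mathcal B(\Lambda,\mathbb R^r)$. As $b\uparrow\infty$, near-minimizers $y$ remain bounded for each realization of $\pi$. Monotone convergence then gives the right side of (13).

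*Attainment.* The points in a fixed strip are asymptotically independent of any normalized sum of mean-zero, square-integrable functions of the observations. To see this, replace each observation in the strip by an independent draw conditioned to lie outside it. The new sample is independent of the points in the strip. Only $O_P(1)$ terms change, and each is $o_P(\sqrt n)$.

Let $(t_n,s_n)\to(t,s)$, and let $\beta_n$ be the corresponding value of $\beta$. The likelihood ratio of $\Pr_{t_n,s_n}$ to $\Pr_{0,0}$ is
$$
\Lambda_n(t_n,\beta_n)\exp\{s^\top\mathcal S_n-s^\top\mathcal Is/2+o_P(1)\},
$$
where $\mathcal S_n$ and $\mathcal I$ are the normalized score and the information of the submodel in (a). The two factors have independent limits, each with mean one. The laws are therefore contiguous.

By Le Cam's third lemma, limits under $\Pr_{t_n,s_n}$ are obtained by weighting the null limits by the limiting likelihood ratio (van der Vaart, 1998, Theorem 6.6). The normal factor shifts the efficient estimator $(\widetilde\theta,\widetilde\beta)$ by exactly the local change in its target. By (11), the factor $\Lambda(t)$ shifts $\chi_{1/2}$ by $c^\top t$. Both centered limit laws are thus the same along every convergent sequence $(t_n,s_n)$. The truncated risks consequently converge uniformly on compact sets, which proves equality in (a) and (b).

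*Part (c).* Let $D_t$ be the weighted contrast under $\Pr_{t,0}$. For any rule, the sum of its two regrets is at least
$$
\mathbb E\big[\min(|D_0|,|D_t|)\,1\{\operatorname{sign}D_0\ne\operatorname{sign}D_t\}\big]
=n^{-2}\Big\{\frac{f_0}{4}\int(T^\top t)^2d\nu+o(1)\Big\},
$$
by (4). The integral is positive. By contiguity, the regrets cannot both be $o_P(n^{-2})$ under their respective laws. ∎

### Proof of Proposition 1

Cover $\mathcal M$ by finitely many small boxes in analytic coordinates, each centered on $\mathcal M$ and having $D_0$ as one coordinate. On the rest of $\overline O$, $|D_0|$ is bounded away from zero.

The covariate density $p_X$ is bounded and is continuous at almost every point of $\{D_0=0\}$. A partition of unity, a change of variables and dominated convergence give Assumption 4(i). The measure $f_0\nu$ has density $p_X/\|\nabla D_0\|$ with respect to surface measure. Its support is $\mathcal M$, and $x^\top\beta_0\ne0$ $\nu$-almost everywhere. This identifies $N$.

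The first inequality in Assumption 5(ii) is Taylor's theorem. For the second, let $h\in N$. In each box, $S^\top h$ vanishes on a nonempty open part of the connected slice $\{D_0=0\}$. By analyticity, it vanishes on the whole slice. The mean value theorem in the coordinate $D_0$ gives $|S^\top h|\le C\|h\||D_0|$ in the box. Outside the boxes the bound is immediate. ∎

### Proof of Theorem 6

*(a)* Let $\mathcal M_*$ be a relatively open piece of $\mathcal M\cap O$ on which $R_Y\ne0$ and the two gradients are independent. We first show that no nonzero polynomial vanishes on $\mathcal M_*$.

Suppose one does, and let $P$ be one of least degree. Some partial derivative of $P$ is a nonzero polynomial of lower degree. Hence $\nabla P\neq0$ at some point of $\mathcal M_*$. In a small ball $E$ around that point, the smooth hypersurfaces $\mathcal M_*$ and $\{P=0\}$ coincide. Thus $\mathcal M_*\cap E$ is semialgebraic.

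We use two standard facts (Bochnak, Coste and Roy, 1998, Chapter 2). The image of a semialgebraic set under a rational map is semialgebraic. A semialgebraic function on an interval satisfies a nonzero polynomial equation.

Consider the image of $\mathcal M_*\cap E$ under
$$
x\mapsto\big(\bar x^\top\theta_0,\ -R_Z(x)/R_Y(x)\big).
$$
It lies on the graph of the exponential function, because $D_0=0$. Its first coordinate covers an interval, because the gradients are independent. Hence $Q(y,e^y)=0$ on an interval for some nonzero polynomial $Q$. By analyticity this holds for all real $y$, which is impossible as $y\to\infty$. The claim follows.

Now let $h\in N$, and put $b_Y=\phi_Y^\top w_Y$ and $b_Z=\phi_Z^\top w_Z$. We have
$$
S^\top h=\omega_0(1-\omega_0)(R_Y-R_Z)\,\bar x^\top u+\omega_0b_Y+(1-\omega_0)b_Z . \tag{14}
$$
On $\mathcal M$, we have $\omega_0(R_Y-R_Z)=-R_Z$ and $(1-\omega_0)(R_Y-R_Z)=R_Y$. Multiplying (14) by $R_Y-R_Z$ therefore shows that
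$$
R_Yb_Z-R_Zb_Y-R_YR_Z\,\bar x^\top u
$$
vanishes on $\mathcal M$. By the claim, it is the zero polynomial.

Coprimality implies that $R_Y$ divides $b_Y$ and $R_Z$ divides $b_Z$. The degree condition gives $b_Y=aR_Y$ and $b_Z=bR_Z$ for constants $a,b$, and then $\bar x^\top u\equiv b-a$. Conversely, for such $h$, expression (14) equals $\{a\omega_0+b(1-\omega_0)\}D_0$. Hence
$$
N=\{h:\ u_1=b-a,\ u_{(1)}=0,\ w=(a\gamma_Y,b\gamma_Z),\ a,b\in\mathbb R\}.
$$
This gives Assumption 4(ii), and Proposition 1 gives the rest of Assumptions 4 and 5. The slope rows of $\Gamma$ vanish, and its first row is $(-1,1)(J^\top\Sigma^{-1}J)^{-1}J^\top\Sigma^{-1}$. Theorem 3 yields (1) and the normal limit.

For Assumption 6, choose $j$ with $\gamma_{Z,j}\ne0$. The first index with $|\widehat\gamma_{Z,j}|>n^{-1/4}$ is a consistent choice. Take
$$
\xi=\Big(\theta_{(1)},\ \frac{e^{\theta_1}\gamma_Y}{|\gamma_{Z,j}|},\ \frac{\gamma_{Z,-j}}{|\gamma_{Z,j}|}\Big),\qquad \zeta=(\theta_1,\gamma_{Z,j}).
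$$
These are smooth local coordinates. The rule $\operatorname{sign}(e^{\bar x^\top\theta}\phi_Y^\top\gamma_Y+\phi_Z^\top\gamma_Z)$ depends locally only on $\xi$. The level set of $\xi$ through $\eta_0$ has tangent space $N$.

*(b)* The contrasts are coprime and have degree one. If the point required in (a) exists, we are done. Suppose it does not.

We first show that $\omega_0$ takes a single value $\omega_*$ on $\mathcal M\cap O\cap\{R_Y\ne0\}$. This is clear if $\theta_{0,(1)}=0$. Otherwise $\nabla\omega_0$ has a fixed direction. Dependence of the gradients forces $\omega_0\nabla R_Y+(1-\omega_0)\nabla R_Z$ to be parallel to that direction, which happens for at most one value of $\omega_0$.

The set $\mathcal M\cap\{R_Y=0\}$ lies in $\{R_Y=R_Z=0\}$, which has codimension two. By continuity, $\omega_0=\omega_*$ on all of $\mathcal M$. So $\mathcal M$ lies in the hyperplane $H=\{\omega_*R_Y+(1-\omega_*)R_Z=0\}$ and contains an open part of it.

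If $\bar x=x$, the equation of $H$ supplies $u\ne0$ with $K(u,0)=0$, a contradiction. In general, let $h\in N$. Then (14), with $\omega_*$ in place of $\omega_0$, is a polynomial vanishing on $H$. Since $R_Y-R_Z$ is nonconstant on $H$, the quadratic part can vanish only if $\bar x^\top u$ is constant on $H$. Subtracting that constant from $u_1$ gives a vector $u'$ with $K(u',0)=0$. Thus $u'=0$, so $u_{(1)}=0$. Theorem 3 gives (1).

*(c)* Let $K_1(w)=\min_uK(u,w)$, and let $K_0(w)$ be the same minimum subject to $u_{(1)}=0$. Both functions are continuous. Choose $w$ with $b_Z=0$ and $b_Y$ not proportional to $R_Y$. On $\mathcal M$, expression (14) equals $\omega_0(R_Yx^\top u+b_Y)$.

Let $u_1$ attain $K_0(w)$, and put $l=u_1R_Y+b_Y$. This nonzero affine function does not vanish identically on $\mathcal M$, by Assumption 4(ii). Choosing $u$ with $x^\top u=u_1-\tau l$ changes (14) from $\omega_0l$ to $\omega_0l(1-\tau R_Y)$. For small $\tau>0$, this strictly reduces $K$.

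Thus $K_1<K_0$ on a nonempty open set, which contains $Z_R$ with positive probability. If $\sqrt n\,\widehat u_{(1)}=o_P(1)$, then (7) would give $K_0(Z_{R,n})\le K_1(Z_{R,n})+o_P(1)$, a contradiction. ∎

## Appendix B: Nonparametric Outcome Models

The following bound shows that smoothness cannot replace the finite-dimensional structure assumed by LLK and by us. Its exponent is the one found by Chen and Gao (2025) for integrals over hypersurfaces.

**Proposition 2.** Suppose Assumption 4(i) holds, $\theta_0$ is interior, and the outcomes have independent standard normal errors. Suppose $\omega_\theta(x)$, $R_Y$ and $R_Z$ are infinitely differentiable. Fix an integer $j\ge2$, and let the contrasts range over unit $C^j$ balls around their true values. For each $c\ne0$ there is $c'>0$ such that, for large $n$, every estimator of $c^\top\theta$ errs by at least $c'n^{-j/(2j+1)}$ with probability at least $1/4$ somewhere in this model.

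*Proof.* Put $b=n^{-1/(2j+1)}$, $\theta=\theta_0+\tau b^jc$ and $\Delta=(\omega_\theta-\omega_0)(R_Y-R_Z)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Subtract $\Delta\varphi(D_0/b)$ from both contrasts, keeping the main effects fixed. This perturbation has $C^j$ norm $O(\tau)$.

The new weighted contrast is $D_0+\Delta\{1-\varphi(D_0/b)\}$. It has the sign of $D_0$, because $|\Delta|<b$ for large $n$. Hence the law of $(X,A)$ is unchanged. The Kullback–Leibler divergence between the two sample laws is at most
$$
Cn\tau^2b^{2j}\Pr(|D_0(X)|\le2b)\le C\tau^2 .
$$
For small $\tau$, Pinsker's inequality bounds their total variation distance by $1/2$. The two values of $c^\top\theta$ differ by $\tau b^j\|c\|^2$. Under one of the two laws, any estimator therefore errs by at least half this amount with probability at least $1/4$. ∎

## References

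Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Butler, E. L., Laber, E. B., Davis, S. M. and Kosorok, M. R. (2018). Incorporating patient preferences into estimation of optimal individualized treatment rules. *Biometrics* 74.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics* 21.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 14.

Han, S.-P. and Mangasarian, O. L. (1979). Exact penalty functions in nonlinear programming. *Mathematical Programming* 17.

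Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* 71.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

Kosorok, M. R. and Song, R. (2007). Inference under right censoring for transformation models with a change-point based on a covariate threshold. *Annals of Statistics* 35.

Luckett, D. J., Laber, E. B. and Kosorok, M. R. (2017). Estimation and optimization of composite outcomes. arXiv:1711.10581.

Luckett, D. J., Laber, E. B., Kim, S. and Kosorok, M. R. (2021). Estimation and optimization of composite outcomes. *Journal of Machine Learning Research* 22(167), 1–40.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B* 65.

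Ng, A. Y. and Russell, S. (2000). Algorithms for inverse reinforcement learning. *Proceedings of ICML*.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics* 39.

Radchenko, P. (2008). Mixed-rates asymptotics. *Annals of Statistics* 36.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, C. and Wang, L. (2024). Adaptive weight learning for multiple outcome optimization with continuous treatment. arXiv:2402.11092.

Yu, P. (2012). Likelihood estimation and inference in threshold regression. *Journal of Econometrics* 167.

Zitovsky, J. P., Zou, Y., Wilson, L. and Kosorok, M. R. (2023). Latent utility Q-learning for preference-adaptive dynamic treatment regimes. arXiv:2307.12022.
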